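\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Mbar}{\bar{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Learning the Influence Graph of a High-Dimensional Markov Process with Memory under Arbitrary Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In social, neural and financial networks only some nodes are recorded, and unrecorded inputs drive all of them. We study this situation in the Markov model with memory of Bagewadi and Chatterjee, where each node emits a random number of bits and its neighbors respond to the fraction of ones. We allow any number of hidden nodes and arbitrary correlated, non-stationary hidden inputs. We show that the sampling noise in the observations can stand in for a randomized experiment. The resulting algorithm recovers the causal graph on $n$ observed nodes from $O(\log n)$ steps of one trajectory in time $O(n^2\log n)$, with no mixing or non-degeneracy condition. We also find the optimal dependence on the smallest edge weight $a$, for fixed memory and degree. With constant sampling rates the sample complexity is of order $a^{-2}\log n$, as it is without confounding. When the rates are themselves confounded it is $K^Ke^{O(K)}\log n$, where $K$ is an explicit multiple of $\log(1/a)$, and the number of bits must be allowed to reach order $K$. Finally, for general discrete observation models and nonlinear dynamics, we give a necessary and sufficient condition for one-step influence to be learnable under arbitrary confounding.
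\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{A}{n} influence graph is meant to say what would happen to one node if the behavior of another were changed. Most algorithms for learning it test whether the past of one node helps to predict another. The two questions can have different answers once part of the system is unobserved. A hidden signal that reaches $u$ one step before it reaches $v$ makes $u$ predictive of $v$, however long the trajectory is.

We consider the model of Bagewadi and Chatterjee \cite{BC}. At each time a node emits a random number of Bernoulli variables with an unobserved bias. The fraction of ones among them enters the biases of its out-neighbors during the next $d$ steps. In \cite{BC} all nodes are observed. We ask whether the graph can be learned when the observed nodes are an arbitrary part of a larger system. The question arises in each application of the model.

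{\bf Social networks:} Agents react to news and to people outside the platform. Similar opinions may therefore reflect shared causes and not influence \cite{Shalizi}.

{\bf Brain and biological networks:} A recording covers a small fraction of the neurons in a circuit. Common input from the others can look like a connection \cite{Kulkarni}.

{\bf Financial risk analysis:} Firms absorb common shocks with different delays. Supporting one firm protects another only if their co-movement is due to contagion.

\subsection{Main Contribution}
We show that the causal graph can be learned despite arbitrary confounding, and we determine the cost. The simplest case shows why. Let $x$ be the bias of a node. If it emits one bit, the fraction of ones is $1$ with probability $x$ and $0$ with probability $1-x$. If it emits two bits, these probabilities are $x^2$ and $(1-x)^2$. Both have dropped by $x(1-x)$. So the difference between one-bit steps and two-bit steps contains the two extreme signals in equal amounts, whatever $x$ is. This is the balance that a randomized experiment provides.

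This comparison fails if the number of bits also depends on the hidden state, as it may in \cite{BC}. We handle that case by combining many counts with Chebyshev weights. Our results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:upper} recovers all edges and their lags from $O(\log n)$ steps. It applies when the sampling rates are nearly constant, or when the cap on the number of bits is at least of order $\log(1/a)$. In these regimes it also removes the spectral condition, the non-degeneracy assumption and the exponential dependence on $d$ in \cite{BC}.
\item Theorem~\ref{thm:lower} gives matching lower bounds. With confounded rates the sample complexity is slightly superpolynomial in $1/a$, and we obtain the leading constant in its exponent. With too small a cap, no amount of data suffices.
\item Theorem~\ref{thm:general} treats general discrete observation models and nonlinear dynamics. Either our pairwise statistic detects one-step influences of every strength, or no algorithm does.
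\end{itemize}
The main step in the lower bounds is a Perron--Frobenius construction of a hidden input that imitates an edge exactly, except at the rare times when a node emits many bits.

\subsection{Organization}
Sec.~\ref{sec:lit} reviews earlier work and Sec.~\ref{sec:model} defines the model. Sec.~\ref{sec:struct} develops the weights used by the algorithm. Sec.~\ref{sec:alg} contains the algorithm and the theorems, which are proved in Sec.~\ref{sec:proofs}. Sec.~\ref{sec:concl} discusses their limits.

\section{Related Literature}
\label{sec:lit}
\subsection{Data Driven Applications}
Directed information has been used to infer connections from spike trains \cite{Quinn}, and common input has been handled by fitting a parametric latent process \cite{Kulkarni}. For social networks, Shalizi and Thomas \cite{Shalizi} showed that contagion cannot in general be separated from latent similarity without further assumptions. In econometrics, variation in group size has been used to identify peer effects \cite{Graham,Davezies}. The number of bits plays a related role here, but it is allowed to depend on the confounder.

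\subsection{Analytical Guarantees}
The greedy conditional entropy algorithm of \cite{BC} needs $O(\log n)$ samples under a non-degeneracy assumption and a spectral condition that gives fast mixing. It was extended to processes with random resets in \cite{Senthil}. Guarantees are also known for Bernoulli autoregressions \cite{Katselis,Pandit} and for Poisson autoregressions with saturation \cite{Mark}. These works observe every node.

Results with hidden components usually restrict the hidden part. Jalali and Sanghavi \cite{Jalali} assume a few latent series that each affect many observed ones. Geiger et al.\ \cite{Geiger} prove identifiability for generic stable autoregressions with independent non-Gaussian noise and no more hidden than observed components. Heteroscedasticity is used for causal discovery in \cite{Zou}. The closest network result is that of Mossel and Sridhar \cite{Mossel}. They learn bounded-degree, non-stationary and partially observed Hawkes networks from a window of polylogarithmic length. Their process runs in continuous time. Our observations are synchronous, and the confounder may change arbitrarily at every step.

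The closest work in method is that of Eckles et al.\ \cite{Eckles} on regression discontinuity designs. They use the known noise law of a measurement to build weights that balance a latent variable, and they note that the balance may be only approximate. Definition~\ref{def:inst} adapts this idea, which is also related to inference with proxies \cite{Miao,Vollmer}. Our polynomial is the one used by Wu and Yang \cite{WuYang} for support size estimation. The duality between linear estimators and two-point lower bounds goes back at least to \cite{JN,PW}. To our knowledge, graph recovery under arbitrary confounding in this model, the matching rates and the criterion of Theorem~\ref{thm:general} are new.

\section{Model}
\label{sec:model}
Let $W$ be a finite set of nodes, of which a subset $V$ of size $n\ge2$ is observed. The history of the whole system is a filtration $(\F_t)$, with $\F_t=\F_0$ for $t\le0$. At time $t\ge1$, node $v$ has an unobserved $\F_{t-1}$-measurable \emph{state}
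\[
\theta_v(t)=(X_v(t),\mu_v(t))\in\Theta:=[\eta,1-\eta]\times[\mu_-,\mu_+],
\]
where $0<\eta\le1/4$ and $0<\mu_-<\mu_+$ are known. It emits an $\F_t$-measurable \emph{record} $O_v(t)=(N_v(t),M_v(t))$. Given $\F_{t-1}$, the records are independent with laws $P_{\theta_v(t)}$, where under $P_{(x,\mu)}$
\begin{equation}
\label{eq:channel}
M=1+\min(\mathrm{Poisson}(\mu),\Mbar),\qquad N\sim\mathrm{Binomial}(M,x),\qquad Y:=N/M .
\end{equation}
The cap $\Mbar$ may be infinite. We write $\E_\theta$ for expectation under $P_\theta$ and $\pi_m(\mu)$ for the probability that $M=m$. The biases obey
\begin{equation}
\label{eq:model}
X_v(t)=B_v(t)+\sum_{u\in W}\sum_{r=1}^{d}w^{(r)}_{uv}\,Y_u(t-r),\qquad \sum_{u,r}|w^{(r)}_{uv}|\le1 .
\end{equation}
The weights may have either sign. The initial values $Y_u(t)\in[0,1]$, $t\le0$, are arbitrary and $\F_0$-measurable.

We require only that the hidden input $B_v(t)$ be $\F_{t-d-1}$-measurable, so that it does not itself contain an edge of lag at most $d$. Any exogenous process qualifies, whatever its dependence across nodes and times, because its whole path can be placed in $\F_0$. The rates $\mu_v(t)$ may depend on the past and on the inputs in any way. The model of \cite{BC}, with inner biases in $(0,1)$ and positive rates, is a special case. There $W=V$, the weights are nonnegative, $B_v(t)$ consists of the inner bias and the random fluctuation, and the rate is an $L$-Lipschitz function of $X_v(t)$.

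The weight of a walk is the product of the weights of its edges, and its lag is the sum of their lags. The \emph{total effect} $h^{(r)}_{uv}$ is the sum of the weights of all walks from $u$ to $v$ of lag $r$, with $h^{(0)}_{uv}=\one\{u=v\}$. For $r\ge1$, the \emph{effective weight} $\bar w^{(r)}_{uv}$ is the same sum over walks whose interior nodes are all hidden. It is the effect of $u$ on $v$ when all other observed values are held fixed. We always have $\bar w^{(1)}_{uv}=w^{(1)}_{uv}$, and the two agree at every lag if no edge leads from an observed node to a hidden one. The influence graph is
\[
E=\{(u,v,r):u,v\in V,\ 1\le r\le d,\ \bar w^{(r)}_{uv}\neq0\}.
\]
Let $a\in(0,1]$ be a known lower bound on $|\bar w^{(r)}_{uv}|$ over $E$. Let $s\ge1$ be a known bound on the number of edges of $E$ of lag less than $d$ that enter any one node. For $d=1$ we can take $s=1$, whatever the degrees are. By \eqref{eq:first} below, $s=1/a$ is always valid.

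\bigskip
\noindent\textbf{The learning problem:} Given $\{O_v(t):v\in V\}_{t=1}^{T}$, output $E$ with probability at least $1-\gamma$, for every choice of the hidden nodes, inputs, rates and initial values.

\bigskip
Throughout, $0<\gamma\le1/16$, $0<\epsilon\le1$ and $T\ge1$. The positive constants $c$ and $C$ may change from line to line. They depend only on $\eta,\mu_-,\mu_+$, and on the parameters $L$ and $b$ where these appear.

\section{Useful Mathematical Structures}
\label{sec:struct}
The first property we need is that a record affects future means only through $Y$.

\begin{lemma}
\label{lem:response}
For $u,v\in V$, $0\le r\le d$ and $t\ge1$,
\begin{equation}
\label{eq:response}
\E[Y_v(t+r)\mid\F_{t-1},O_u(t)]=f_t(Y_u(t))
\end{equation}
for an $\F_{t-1}$-measurable function $f_t:[0,1]\to[0,1]$. This function is affine with slope $h^{(r)}_{uv}$.
\end{lemma}
\begin{proof}
We claim that $\E[Y_v(t+r)\mid\F_t]-\sum_{z\in W}h^{(r)}_{zv}Y_z(t)$ is $\F_{t-1}$-measurable for all $v\in W$. This is clear for $r=0$. For $r\ge1$, replace $Y_v(t+r)$ by $X_v(t+r)$ and use \eqref{eq:model}. The input and the terms of lag greater than $r$ are $\F_{t-1}$-measurable. The other terms are handled by induction, since $h^{(r)}_{zv}=\sum_{j=1}^r\sum_{z'}h^{(r-j)}_{zz'}w^{(j)}_{z'v}$. Now average over the records of the nodes $z\ne u$, which are independent of $O_u(t)$ given $\F_{t-1}$. This gives an affine $f_t$ with the stated slope. Its values at $0$ and $1$ lie in $[0,1]$ because both values of $Y_u(t)$ have positive conditional probability.
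\end{proof}

The intercept of $f_t$ may depend on $\theta_u(t)$ in any way, which is why regression fails. We remove it by weighting each time step by a function of the record.

\begin{definition}
\label{def:inst}
Let $\phi$ be a bounded function of the record and put $\omega(\theta)=\E_\theta[\phi Y]$. We call $\phi$ an \emph{$\epsilon$-instrument at $\theta$} if $\omega(\theta)\ge1$ and
\begin{equation}
\label{eq:inst}
\big|\E_\theta[\phi f(Y)]-\omega(\theta)(f(1)-f(0))\big|\le\epsilon\,\omega(\theta)
\end{equation}
for all $f:[0,1]\to[0,1]$. For an \emph{affine} $\epsilon$-instrument we require \eqref{eq:inst} only for affine $f$. If no state is named, the property holds at all $\theta\in\Theta$. The \emph{cost} of $\phi$ is $\max(\sup|\phi|,\sup_\theta\E_\theta\phi^2)$.
\end{definition}

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. For $0<l<l'$ define
\begin{equation}
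\label{eq:Q}
\rho(l,l')=\frac{\sqrt{l'}-\sqrt l}{\sqrt{l'}+\sqrt l},\qquad
Q(z)=1-\frac{\mathsf T_k\big(\frac{l'+l-2z}{l'-l}\big)}{\mathsf T_k\big(\frac{l'+l}{l'-l}\big)}=\sum_{m=1}^kq_mz^m ,
\end{equation}
with $q_m=0$ for $m>k$. We write $\rho=\rho(\mu_-,\mu_+)$ and $\kappa=\eta^2\mu_-e^{-2\mu_+}$.

\begin{lemma}
\label{lem:inst}
Let $1\le k\le\Mbar$.
\begin{enumerate}
\item[(i)] Take $[l,l']=[\mu_-,\mu_+]$ and suppose that
\begin{equation}
\label{eq:k}
16\mu_+k^2\rho^k\le\epsilon\eta(\mu_+-\mu_-).
\end{equation}
Then a constant multiple of $M!\,q_MY$ is an affine $\epsilon$-instrument of cost at most $C^kk!$.
\item[(ii)] Take $[l,l']=[\eta\mu_-,\mu_+]$ and suppose that $8\rho(l,l')^k\le\epsilon$. Then a constant multiple of $(M-1)!\,q_M(\one\{Y=1\}-\one\{Y=0\})$ is an $\epsilon$-instrument of cost at most $C^kk!$.
\item[(iii)] For $p_1,p_2\in[0,1]$, the function $\frac2\kappa(2Y-1)(p_2\one\{M=1\}-p_1\one\{M=2\})$ has cost at most $4/\kappa^2$. It is an $\epsilon$-instrument at every $(x,\mu)$ with $|p_m-\pi_m(\mu)|\le\kappa\epsilon/4$ for $m=1,2$.
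\end{enumerate}
\end{lemma}

Given a function $\phi_u$ for each observed node, we estimate the total effects by
\begin{equation}
\label{eq:hhat}
\hat h^{(r)}_{uv}=\frac{\sum_{t=1}^{T-d}\phi_u(O_u(t))\,Y_v(t+r)}{\sum_{t=1}^{T-d}\phi_u(O_u(t))\,Y_u(t)} .
\end{equation}
This ratio uses the records of $u$ and $v$ only. Its accuracy does not depend on stationarity or mixing.

\begin{lemma}
\label{lem:est}
Suppose \eqref{eq:response} holds for all $u,v,r,t$ with $\F_{t-1}$-measurable functions $f_t:[0,1]\to[0,1]$. Suppose each $\phi_u$ has cost at most $\Gamma$ and is an $\epsilon$-instrument at every $\theta_u(t)$. Affine instruments suffice if the $f_t$ are affine. If
\[
T\ge d+64(d+1)\Gamma\epsilon^{-2}\log\big(2n^2(d+1)/\gamma\big),
\]
then with probability at least $1-\gamma$ every $\hat h^{(r)}_{uv}$ is within $2\epsilon$ of a convex combination of the corresponding numbers $f_t(1)-f_t(0)$, $1\le t\le T-d$.
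\end{lemma}

\section{Algorithm}
\label{sec:alg}
Algorithm~\ref{alg} first estimates all total effects. It then goes through the lags in increasing order. At each lag it subtracts the effect carried by the edges already found and thresholds the remainder.

\begin{algorithm}
\caption{Instrument-and-Peel}
\label{alg}
\textbf{Input}: $\{O_v(t):v\in V\}_{t=1}^T$, functions $\{\phi_u:u\in V\}$, the bound $a$\\
\textbf{Output}: $\hat E=\{(u,v,r):\hat w^{(r)}_{uv}\ne0\}$
\begin{algorithmic}[1]
\State Compute $\hat h^{(r)}_{uv}$ from \eqref{eq:hhat} for $u,v\in V$ and $1\le r\le d$
\For{$r=1,\dots,d$}
\For{$u,v\in V$}
\State $\tilde w^{(r)}_{uv}\gets\hat h^{(r)}_{uv}-\sum_{j=1}^{r-1}\sum_{z\in V}\hat h^{(r-j)}_{uz}\,\hat w^{(j)}_{zv}$
\State $\hat w^{(r)}_{uv}\gets\tilde w^{(r)}_{uv}\,\one\{|\tilde w^{(r)}_{uv}|>a/2\}$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
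Let $\epsilon=a/(64s)$. In each case below, with probability at least $1-\gamma$, Algorithm~\ref{alg} outputs $E$ using $O(n^2dT)$ arithmetic operations.
\begin{enumerate}
\item[(a)] \emph{Arbitrary rates.} Let $k$ be the least positive integer satisfying \eqref{eq:k}. Suppose that $\Mbar\ge k$ and
\[
T\ge C^kk!\;d\log(nd/\gamma).
\]
The algorithm uses the instrument of Lemma~\ref{lem:inst}(i).
\item[(b)] \emph{Nearly constant rates.} Suppose that $\Mbar\ge1$, that the rate of each observed node stays in a fixed unknown interval of length $\kappa\epsilon/8$, and that
\[
T\ge C s^2a^{-2}\,d\log(nd/\gamma).
\]
The algorithm is run on the second half of the data with the instruments of Lemma~\ref{lem:inst}(iii). For node $u$, $p_m$ is the frequency of $\{M_u(t)=m\}$ in the first half.
\end{enumerate}
\end{theorem}

The next theorem shows that both bounds have the right dependence on $a$ and $n$, and that a condition on $\Mbar$ is needed. Put
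\[
K=\frac{\log(1/a)}{\log(1/\rho)} .
\]

\begin{theorem}
\label{thm:lower}
Let $d,s\ge1$ and $a\le c$. Every algorithm that solves the learning problem satisfies the following.
\begin{enumerate}
\item[(a)] If $\Mbar\ge K$, then $T\ge c^KK^K\log(n/\gamma)$.
\item[(b)] Fix $L>0$, and require success only when each rate is an $L$-Lipschitz function of the node's bias, given to the algorithm. Then $T\ge K^{cK}\log(n/\gamma)$ for every $\Mbar$. If $\Mbar\le cK$, no value of $T$ suffices.
\item[(c)] Even with constant rates, constant inputs and no hidden nodes, $T\ge ca^{-2}\log(n/\gamma)$.
\end{enumerate}
\end{theorem}

For fixed $d$ and $s$, the integer in Theorem~\ref{thm:upper}(a) satisfies $K\le k\le K+O(\log K)$ as $a\to0$. So for $\Mbar\ge k$ the optimal number of time steps is
\[
K^Ke^{O(K)}\log(n/\gamma)=(1/a)^{(1+o(1))\frac{\log\log(1/a)}{\log(1/\rho)}}\log(n/\gamma).
\]
With constant rates it is $\Theta(a^{-2}\log(n/\gamma))$, and confounding costs only a constant factor. With state-dependent rates and a large finite cap, the weakest detectable weight is $e^{-\Theta(\Mbar)}$.

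\subsection{Other Observation Models and Nonlinear Dynamics}
We now drop both \eqref{eq:channel} and \eqref{eq:model}. A \emph{channel} is a family $\{P_\theta:\theta\in\Theta\}$ of laws on a countable set of records, with a signal $Y=y(O)\in[0,1]$ whose values include $0$ and $1$. We assume that $\Theta$ is a compact metric space, that $\theta\mapsto P_\theta$ is continuous in total variation, and that $\Delta:=\max_\theta\E_\theta Y-\min_\theta\E_\theta Y>0$. Records are emitted independently given the past, as before. The states evolve by
\begin{equation}
\label{eq:nonlinear}
\theta_v(t+1)=F_{v,t}\big((Y_u(t))_{u\in W},\zeta(t)\big),\qquad t\ge1 .
\end{equation}
Here $F_{v,t}$ is any $\F_{t-1}$-measurable map into $\Theta$. The noise $\zeta(t)$ is $\F_t$-measurable and independent of $\F_{t-1}$ and the records at time $t$. The rules may thus be nonlinear, change with time, and depend on the entire past.

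Let $f_t(y)$ be the mean of $Y_v(t+1)$ given $\F_{t-1}$ when the argument $Y_u(t)$ in \eqref{eq:nonlinear} is set to $y$. The one-step causal effect is $\tau_{uv}(t)=f_t(1)-f_t(0)$. A network is \emph{$a$-separated} if, for each $u,v\in V$, this effect is always zero, always at least $a$, or always at most $-a$. Its graph consists of the pairs of the last two kinds. Let
\[
\Psi(\epsilon)=\epsilon^{-2}\inf\{\text{cost of }\phi:\phi\text{ is an }\epsilon\text{-instrument}\},
\]
with $\Psi(\epsilon)=\infty$ if there is none.

\begin{theorem}
\label{thm:general}
For every channel, the following hold with absolute constants.
\begin{enumerate}
\item[(a)] If $T\ge C\Psi(\epsilon)\log(n/\gamma)$, then for a suitable instrument, thresholding $|\hat h^{(1)}_{uv}|$ at $5\epsilon/2$ recovers the graph of every $5\epsilon$-separated network with probability at least $1-\gamma$.
\item[(b)] Any algorithm that recovers the graph of every $(\Delta\epsilon/6)$-separated network with probability at least $1-\gamma$ needs $T\ge c\sqrt{\Psi(\epsilon)}\log(n/\gamma)$.
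\end{enumerate}
In particular, $a$-separated networks are learnable for every $a>0$ if and only if $\epsilon$-instruments exist for every $\epsilon>0$. In that case $O(\log n)$ steps suffice for each fixed $a$.
\end{theorem}

\begin{corollary}
\label{cor}
For $a\le c$, every $a$-separated network can be learned from $(1/a)^{C\log\log(1/a)}\log(n/\gamma)$ steps for each of the following channels:
\begin{enumerate}
\item[(i)] the channel \eqref{eq:channel} with $\Mbar\ge C\log(1/a)$;
\item[(ii)] the saturated Poisson channel of \cite{Mark}, with record $N\sim\mathrm{Poisson}(\mu)$, $\mu\in[\mu_-,\mu_+]$, and signal $Y=\min(N,b)/b$ for a fixed integer $b\ge1$.
\end{enumerate}
\end{corollary}

\section{Proofs}
\label{sec:proofs}
We state four more lemmas and deduce the theorems from them. Lemmas~\ref{lem:inst}--\ref{lem:norm} are then proved in Sec.~\ref{sec:detailed}. The first of the four shows that errors do not grow with the lag.

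\begin{lemma}
\label{lem:peel}
Let $\epsilon=a/(64s)$. If $|\hat h^{(r)}_{uv}-h^{(r)}_{uv}|\le2\epsilon$ for all $u,v\in V$ and $1\le r\le d$, then $\hat E=E$.
\end{lemma}

The lower bounds use networks on two nodes $u,v$, started from an initial record $O_u(0)$. We call two such networks a \emph{$\delta$-pair} if they have different graphs, the blocks $(O_u(t),O_v(t+1))$, $t\ge0$, are i.i.d.\ in each, and the two block laws have either total variation distance at most $\delta\le1/2$ or Kullback--Leibler divergence at most $\delta$.

\begin{lemma}
\label{lem:test}
Suppose an algorithm succeeds with probability at least $1-\gamma$ on every union of $\lfloor n/2\rfloor$ independent networks taken from a $\delta$-pair, with one isolated node added if $n$ is odd. Then $10\,\delta T\ge\log(n/\gamma)$. In particular $\delta>0$.
\end{lemma}

\begin{lemma}
\label{lem:mask}
Let $k\ge1$, $\Lambda\ge1$, and let $\Theta'\subseteq\Theta$ be compact. Suppose that for the channel \eqref{eq:channel},
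\begin{equation}
\label{eq:norm}
\max_{\theta\in\Theta'}|\E_\theta[\phi Y]|\le\Lambda\max_{\theta\in\Theta'}|\E_\theta\phi|\quad\text{for all $\phi$ that vanish on }\{M>k\}.
\end{equation}
If $64ak^2\Lambda\le1$, there are two networks obeying \eqref{eq:model}, one with no edge and one with the single edge $w^{(1)}_{uv}=a$, in which $\theta_u(t)\in\Theta'$ and $\mu_v(t)=\mu_-$. Their blocks are i.i.d., and the two block laws agree on every outcome with $M_u,M_v\le k$.
\end{lemma}

\begin{lemma}
\label{lem:norm}
(i) If $k\le\Mbar$, then \eqref{eq:norm} holds for $\Theta'=[\frac14,\frac12]\times[\mu_-,\mu_+]$ with $\Lambda=Ck^2\rho^{-k}$.

(ii) For each $L>0$ there is a compact $\Theta'\subseteq\Theta$, contained in the graph of an $L$-Lipschitz function $[0,1]\to[\mu_-,\mu_+]$, for which \eqref{eq:norm} holds with $\Lambda=C^k$ for all $k$ and all $\Mbar$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
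By Lemma~\ref{lem:response}, $f_t(1)-f_t(0)=h^{(r)}_{uv}$ for all $t$. So the conclusion of Lemma~\ref{lem:est} is the hypothesis of Lemma~\ref{lem:peel}.

For (a), Lemma~\ref{lem:inst}(i) gives $\Gamma\le C^kk!$, and \eqref{eq:k} gives $\epsilon^{-2}\le\rho^{-2k}\le C^k$. Hence Lemma~\ref{lem:est} applies.

For (b), apply the Azuma--Hoeffding inequality to the first half of the data. With probability at least $1-\gamma/2$, for all $u\in V$ and $m=1,2$, the frequency $p_m$ is within $\kappa\epsilon/8$ of the time average of $\pi_m(\mu_u(t))$. Since $\pi_1$ and $\pi_2$ are $1$-Lipschitz, $|p_m-\pi_m(\mu_u(t))|\le\kappa\epsilon/4$ at all times. Condition on $\F_{\lfloor T/2\rfloor}$ and apply Lemmas~\ref{lem:inst}(iii) and \ref{lem:est} to the second half, with $\gamma/2$ in place of $\gamma$.

Computing \eqref{eq:hhat} takes $O(n^2dT)$ operations. On the event of success, each sum in line 4 has at most $s\le T$ nonzero terms.
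\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The probability that $M>k$ is at most $\mu_+^k/k!$, and it is zero if $\Mbar<k$. For large $k$, the networks of Lemma~\ref{lem:mask} therefore form a $\delta$-pair with $\delta=2\mu_+^k/k!$, and with $\delta=0$ if $\Mbar<k$. Whenever that lemma applies, Lemma~\ref{lem:test} gives
\begin{equation}
\label{eq:lb}
\Mbar\ge k\qquad\text{and}\qquad T\ge\frac{k!}{20\mu_+^k}\log(n/\gamma).
\end{equation}

For (a), use Lemma~\ref{lem:norm}(i). Since $a=\rho^K$, the condition $64ak^2\Lambda\le1$ holds for an integer $k\le K$ with $k=K-O(\log K)$. Stirling's formula gives $k!/\mu_+^k\ge c^KK^K$.

For (b), use Lemma~\ref{lem:norm}(ii). If $c_1>0$ is small enough, the condition holds for $k=\lfloor2c_1K\rfloor$. For large $K$, \eqref{eq:lb} then gives $\Mbar>c_1K$ and $T\ge K^{c_1K}\log(n/\gamma)$.

For (c), let all rates equal $\mu_-$, and let $X_u(t)=1/2$ and $X_v(t+1)=1/4+wY_u(t)$ with $w\in\{0,a\}$. Each bit of $v$ contributes at most $16a^2/3$ to the divergence of the second block law from the first, and $\E M\le1+\mu_-$. Apply Lemma~\ref{lem:test} with $\delta=6(1+\mu_-)a^2$.
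\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(a) Given $\F_{t-1}$, the record $O_u(t)$ is independent of $\zeta(t)$ and the other records at time $t$. So \eqref{eq:response} holds for $r=1$ with the function $f_t$ that defines $\tau_{uv}(t)$, and it holds trivially for $r=0$. Apply Lemma~\ref{lem:est} with $d=1$ and an instrument of cost at most $2\epsilon^2\Psi(\epsilon)$. Then $|\hat h^{(1)}_{uv}|\le2\epsilon$ for non-edges and $|\hat h^{(1)}_{uv}|\ge3\epsilon$ for edges.

(b) Let $\mathcal Y$ be the countable set of signal values, and let $\mathcal K=\Theta\times[0,1]^{\mathcal Y}\times\{-1,1\}$. This space is compact and metrizable. For $\chi=(\theta,f,j)\in\mathcal K$ define
\[
g_\chi(y)=\epsilon y+j\,[f(y)-(f(1)-f(0))y],\qquad
\Phi(\chi)=\big(P_\theta(o)\,g_\chi(y(o))\big)_o\in\ell^1 .
\]
Then $|g_\chi|\le3$ and $g_\chi(1)-g_\chi(0)=\epsilon$. The map $\Phi$ is continuous, by continuity of $P_\theta$ and dominated convergence. Hence the averages $\int\Phi\,d\nu$, over probability measures $\nu$ on $\mathcal K$, form a compact convex subset of $\ell^1$. Let $\delta$ be its distance from the origin, attained at $\nu$.

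Suppose $\delta>0$. The Hahn--Banach theorem gives $\phi$ with $\sup|\phi|=1$ and $\E_\theta[\phi\,g_\chi(Y)]\ge\delta$ for all $\chi$. Choosing the worse sign $j$, we get
\[
\epsilon\,\omega(\theta)-\big|\E_\theta[\phi f(Y)]-\omega(\theta)(f(1)-f(0))\big|\ge\delta\qquad\text{for all }\theta,f .
\]
So $\epsilon\phi/\delta$ is an $\epsilon$-instrument, $\delta\le\epsilon$, and $\Psi(\epsilon)\le\delta^{-2}$.

By Lemma~\ref{lem:test}, it now suffices to build a $(\delta/6)$-pair, whether or not $\delta>0$. Let $\theta^+$ and $\theta^-$ maximize and minimize $\E_\theta Y$. Place i.i.d.\ draws $\chi_t\sim\nu$ in $\F_0$, and let $\theta_u(t)$ be the first coordinate of $\chi_t$. In the first network, $\theta_v(t+1)$ equals $\theta^+$ with probability $\frac12+\frac16g_{\chi_t}(Y_u(t))$ and equals $\theta^-$ otherwise. Thus $\tau_{uv}(t)=\Delta\epsilon/6$ for all $t$. In the second network the probability is $\frac12$, and there is no edge. The probabilities of $\{O_u(t)=o,\ \theta_v(t+1)=\theta^\pm\}$ in the two networks differ by $\pm\frac16(\int\Phi\,d\nu)_o$. So the block laws are within $\delta/6$ in total variation.
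\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\epsilon=a/5$ in Theorem~\ref{thm:general}(a). For (i), use Lemma~\ref{lem:inst}(ii) with $k=O(\log(1/a))$. For (ii), take $Q$ from \eqref{eq:Q} on $[\mu_-,\mu_+]$ and write $Q(z)^b=\sum_mq'_mz^m$. Then $q'_m=0$ unless $b\le m\le bk$. The function $\phi_0=N!\,q'_N-\one\{N=0\}$ therefore satisfies
\[
\E_\mu[\phi_0f(Y)]=e^{-\mu}\big(Q(\mu)^bf(1)-f(0)\big).
\]
By \eqref{eq:Qbounds} below, $|Q^b-1|\le\epsilon/2$ on $[\mu_-,\mu_+]$ for some $k=O(\log(1/a))$. Then $2e^{\mu_+}\phi_0$ is an $\epsilon$-instrument, and its cost is at most $(C^k(bk)!)^2$.
\end{proof}

\subsection{Detailed Proofs}
\label{sec:detailed}
We use two classical facts about a polynomial $p$ of degree at most $k$ with $|p|\le1$ on $[l,l']$; see \cite{Rivlin}. Markov's inequality states that $|p'|\le2k^2/(l'-l)$ on $[l,l']$. Chebyshev's growth bound states that, if $l>0$, then on $[0,l']$
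\[
|p|\le\mathsf T_k\Big(\frac{l'+l}{l'-l}\Big)=\frac{\rho(l,l')^{k}+\rho(l,l')^{-k}}2\le\rho(l,l')^{-k}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:inst}]
We have $|\mathsf T_k|\le1$ on $[-1,1]$, and $1-Q(z)=\prod_{i=1}^k(1-z/z_i)$ with all $z_i\in[l,l']$. Hence, on $[l,l']$,
\begin{equation}
\label{eq:Qbounds}
|Q-1|\le2\rho(l,l')^k,\qquad|Q'|\le\frac{4k^2\rho(l,l')^k}{l'-l},\qquad|q_m|\le\binom kml^{-m}.
\end{equation}
Also $\pi_m(\mu)=e^{-\mu}\mu^{m-1}/(m-1)!$ for $m\le k$, because $k\le\Mbar$.

(i) Let $\phi_0=M!\,q_MY$. Since $\E_\theta[Y\mid M]=x$ and $\E_\theta[Y^2\mid M]=x^2+x(1-x)/M$,
\[
\E_\theta\phi_0=xe^{-\mu}Q'(\mu),\qquad
\E_\theta[\phi_0Y]=xe^{-\mu}\Big(xQ'(\mu)+(1-x)\frac{Q(\mu)}\mu\Big).
\]
By \eqref{eq:k} and \eqref{eq:Qbounds}, $Q(\mu)\ge1/2$ and $|Q'(\mu)|\le\epsilon\eta/(4\mu_+)$. So the last bracket is at least $\eta/(4\mu_+)$, and $|\E_\theta\phi_0|\le\epsilon\,\E_\theta[\phi_0Y]$. For affine $f$ the left side of \eqref{eq:inst} equals $|f(0)\E_\theta\phi|$. Thus $4\mu_+e^{\mu_+}\eta^{-2}\phi_0$ is an affine $\epsilon$-instrument. By \eqref{eq:Qbounds}, $\sup|\phi_0|\le C^kk!$ and $\E_\theta|\phi_0|\le\sum_mm|q_m|\mu^{m-1}\le C^k$. Their product bounds $\E_\theta\phi_0^2$.

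(ii) Call the stated function $\phi_0$. Given $M=m$, the events $Y=1$ and $Y=0$ have probabilities $x^m$ and $(1-x)^m$. So
\[
\E_\theta[\phi_0f(Y)]=\frac{e^{-\mu}}\mu\big(Q(\mu x)f(1)-Q(\mu(1-x))f(0)\big).
\]
Both arguments of $Q$ lie in $[l,l']$. The two values of $Q$ are therefore at least $1/2$ and differ by at most $\epsilon/2$. Hence $2\mu_+e^{\mu_+}\phi_0$ is an $\epsilon$-instrument. Its cost is bounded as in (i).

(iii) If $p_m=\pi_m(\mu)$ for $m=1,2$, then
\[
\E_\theta[\phi f(Y)]=\frac{2\pi_1\pi_2}\kappa\Big((x-x^2)f(1)-\big((1-x)-(1-x)^2\big)f(0)\Big)=\omega_0\,(f(1)-f(0)),
\]
where $\omega_0=2\pi_1\pi_2x(1-x)/\kappa\ge2$. Errors of at most $\kappa\epsilon/4$ in $p_1,p_2$ change $\phi$ by at most $\epsilon/2$ at every record. So $\omega(\theta)\ge3/2$, and the left side of \eqref{eq:inst} is at most $\epsilon$. Finally, $|\phi|\le2/\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
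Let $T'=T-d$. Fix $u,v$ and $0\le r\le d$, and put
\[
U_t=\phi_u(O_u(t))Y_v(t+r),\qquad\xi_t=U_t-\E[U_t\mid\F_{t-1}].
\]
Then $\xi_t$ is $\F_{t+d}$-measurable, $|\xi_t|\le2\Gamma$ and $\E[\xi_t^2\mid\F_{t-1}]\le\Gamma$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E[e^{\lambda\xi_t}\mid\F_{t-1}]\le e^{\lambda^2\Gamma}$ for $|\lambda|\le1/(2\Gamma)$. This bound can be iterated along each residue class of $t$ modulo $d+1$. H\"older's inequality over the classes gives
\[
\E\exp\Big(\frac\lambda{d+1}\sum_{t=1}^{T'}\xi_t\Big)\le\exp\Big(\frac{\lambda^2\Gamma T'}{d+1}\Big).
\]
Taking $\lambda=\pm\epsilon/(8\Gamma)$, the probability that $|\sum_t\xi_t|>\epsilon T'/4$ is at most $2\exp(-\epsilon^2T'/(64(d+1)\Gamma))$. By a union bound, with probability at least $1-\gamma$ this happens for no triple $(u,v,r)$.

Let $\omega_t=\E_{\theta_u(t)}[\phi_uY]$, $\Omega=\sum_t\omega_t\ge T'$ and $\bar\tau=\Omega^{-1}\sum_t\omega_t(f_t(1)-f_t(0))$. By \eqref{eq:response}, $\E[U_t\mid\F_{t-1}]=\E_{\theta_u(t)}[\phi_uf_t(Y)]$. By \eqref{eq:inst}, the numerator of \eqref{eq:hhat} is then $\Omega(\bar\tau+e_1)$ with $|e_1|\le5\epsilon/4$. The denominator is the case $v=u$, $r=0$, where $\E[U_t\mid\F_{t-1}]=\omega_t$. It equals $\Omega(1+e_2)$ with $|e_2|\le\epsilon/4$. As $|\bar\tau|\le1$,
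\[
|\hat h^{(r)}_{uv}-\bar\tau|=\frac{|e_1-\bar\tau e_2|}{1+e_2}\le\frac{3\epsilon/2}{3/4}=2\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
Form an acyclic graph on $W\times\{0,\dots,d\}$ with an arc of weight $w^{(r-j)}_{uz}$ from $(z,j)$ to $(u,r)$ whenever $r>j$. Let $H(i,l)$ be the total weight of the paths from $i$ to $l$, with $H(i,i)=1$. Thus $H((z,j),(u,r))$ equals $h^{(r-j)}_{uz}$ for $r\ge j$ and is zero otherwise. For a set of vertices $J$ and $l\in J$, let $\Pi_J(i,l)$ be the total weight of the nontrivial paths from $i$ to $l$ with no interior vertex in $J$. Then
\begin{equation}
\label{eq:first}
H(i,l)=\one\{i=l\}+\sum_{l'\in J}\Pi_J(i,l')H(l',l),\qquad\sum_{l'\in J}|\Pi_J(i,l')|\le1 .
\end{equation}
The identity splits a path at its first visit to $J$ after leaving $i$. For the inequality, consider the killed random walk whose transition probabilities are the absolute arc weights. Then $|\Pi_J(i,l')|$ is at most the probability that this first visit occurs at $l'$.

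Fix $v$, let $o=(v,0)$, and write $\bar w_{(u,r)}=\bar w^{(r)}_{uv}$. For $A=V\times\{1,\dots,d\}$ we have $\bar w_l=\Pi_A(o,l)$. So $\|\bar w\|_1\le1$ and $H(o,l)=\sum_{i\in A}\bar w_iH(i,l)$ for $l\in A$.

Suppose the algorithm has found exactly the true edges into $v$ of lag less than $r$. Let $J$ consist of their vertices and one candidate $(u,r)$, so that $|J|\le2s$. From now on all vectors are row vectors indexed by $J$, and $H_J$ is the restriction of $H$ to $J\times J$. For $i\ne l$, $H(i,l)$ vanishes unless $i$ has smaller lag than $l$. Hence $H(o,\cdot)=\bar wH_J$. Line 4 of the algorithm says that $\hat H(o,\cdot)=\tilde w\hat H_J$, where $\hat H$ is obtained by replacing each $h^{(j)}$, $j\ge1$, by its estimate. For $e=\tilde w-\bar w$ we get
\[
eH_J=(\hat H-H)(o,\cdot)-\tilde w(\hat H_J-H_J).
\]
Each entry on the right is at most $2\epsilon(2+\|e\|_1)$ in absolute value. By \eqref{eq:first}, $H_J^{-1}=I-\Pi_J$ has absolute row sums at most $2$. Therefore
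\[
\|e\|_1\le2\|eH_J\|_1\le8s\epsilon(2+\|e\|_1)=\tfrac a8(2+\|e\|_1).
\]
This gives $\|e\|_1\le2a/7<a/2$, so the candidate is classified correctly. Induction on $r$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Choose each of the $m=\lfloor n/2\rfloor\ge n/3$ components by a fair coin. The data of a component are a function of its first $T+1$ blocks. Let $R_0,R_1$ be the two laws of these blocks and let $\Omega=\sum\min(R_0,R_1)$. The components are independent, so the best probability of identifying all of them is $(1-\Omega/2)^m$. Hence $m\Omega/2\le-\log(1-\gamma)\le4\gamma/3$, and $\Omega\le8\gamma/n$.

In the total variation case, coupling the blocks one at a time gives $\Omega\ge(1-\delta)^{T+1}\ge e^{-4\delta T}$. In the divergence case, the Bretagnolle--Huber inequality $\Omega\ge\frac12e^{-\mathrm{KL}(R_1\|R_0)}$ \cite[Lemma 2.6]{Tsybakov} gives $\Omega\ge\frac12e^{-2\delta T}$. Since $n/\gamma\ge32$, we have $\log\frac n{8\gamma}\ge\frac25\log\frac n\gamma$ and $\log\frac n{16\gamma}\ge\frac15\log\frac n\gamma$. The claim follows in both cases.
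\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
We start with a general fact. Let $\mathcal G$ be a nonzero finite-dimensional space of continuous functions on a compact set, with the supremum norm. Let $\mathsf S:\mathcal G\to\mathcal G$ be linear with norm at most $\Lambda$. Then there are a finite subset, a probability row vector $\nu$ on it, and a matrix $S$ that acts as $\mathsf S$ on the restrictions of functions in $\mathcal G$, such that
\begin{equation}
\label{eq:PF}
\nu|S|\le2\Lambda\nu\quad\text{entrywise}.
\end{equation}
Here $|S|$ is the matrix of absolute values. To see this, use compactness of the unit sphere of $\mathcal G$ to choose a finite subset on which each $g\in\mathcal G$ attains at least half its norm. For $\theta$ in the subset, $(\mathsf Sg)(\theta)$ is a linear functional of the restriction of $g$, of norm at most $2\Lambda$. By Hahn--Banach it is given by a row of $\ell^1$ norm at most $2\Lambda$. These rows form $S$. By the Perron--Frobenius theorem, $|S|$ has a nonnegative left eigenvector whose eigenvalue is its spectral radius. That radius is at most the largest row sum, which proves \eqref{eq:PF}.

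We apply this fact twice. First take the functions $\theta\mapsto\E_\theta\phi$ on $\Theta'$, with $\phi$ vanishing on $\{M>k\}$, and map $\E_\theta\phi$ to $\E_\theta[\phi Y]$. By \eqref{eq:norm}, this map is well defined and has norm at most $\Lambda$. We obtain $\nu$ and $S$. For a record $o$ with $M\le k$ and fraction of ones $y$, the vector $g_o=(P_\theta(o))_\theta$ satisfies $Sg_o=yg_o$.

Next take differentiation on polynomials of degree at most $k$ on $[\frac14,\frac12]$. It has norm at most $8k^2$ by Markov's inequality. We obtain $\nu'$ and a matrix $D$ with $\nu'|D|\le16k^2\nu'$.

On the product of the two finite sets define
\[
\sigma=(\nu\otimes\nu')\exp(a\,S\otimes D).
\]
Expanding the exponential gives $|\sigma-\nu\otimes\nu'|\le(e^{32ak^2\Lambda}-1)\,\nu\otimes\nu'\le\nu\otimes\nu'$, so $\sigma\ge0$. Its total mass is one, since $D$ annihilates constants. Thus $\sigma$ is a probability distribution.

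In both networks the pairs $(\theta_u(t),B_v(t+1))$, $t\ge0$, are i.i.d.\ and are placed in $\F_0$. We set $B_u(t)=X_u(t)$ and $\mu_v(t)=\mu_-$, and draw $O_u(0)$ from $P_{\theta_u(0)}$. In the network with the edge, the pairs have law $\nu\otimes\nu'$ and $X_v(t+1)=B_v(t+1)+aY_u(t)$. In the other network they have law $\sigma$ and $X_v(t+1)=B_v(t+1)$. All states lie in $\Theta$ because $a\le1/64$.

Take a block $(o,o')$ with both counts at most $k$, and let $y$ be the fraction of ones in $o$. The function $p(x)=P_{(x,\mu_-)}(o')$ is a polynomial of degree at most $k$. Without the edge, the block has probability
\[
\sigma(g_o\otimes p)=\sum_{j\ge0}\frac{a^j}{j!}(\nu S^jg_o)(\nu'D^jp)
=(\nu g_o)\sum_x\nu'_x\sum_{j\ge0}\frac{(ay)^j}{j!}p^{(j)}(x)
=(\nu g_o)\sum_x\nu'_x\,p(x+ay).
\]
The last expression is its probability with the edge.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
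Let $g(x,\mu)=\E_{(x,\mu)}\phi=\sum_m\pi_m(\mu)g_m(x)$, where $g_m(x)=\E_{(x,\mu)}[\phi\mid M=m]$. Each $g_m$ is a polynomial of degree at most $k$, and $g_m=0$ for $m>k$. Differentiating the binomial probabilities gives $x(1-x)g_m'(x)=m\,\E_{(x,\mu)}[\phi\,(Y-x)\mid M=m]$. Hence
\begin{equation}
\label{eq:stein}
\E_{(x,\mu)}[\phi Y]=x\,g(x,\mu)+x(1-x)\sum_m\pi_m(\mu)\frac{g_m'(x)}m .
\end{equation}
By homogeneity it suffices to bound the last sum on $\Theta'$ when $|g|\le1$ there.

(i) Since $k\le\Mbar$, $G(x,\mu)=e^\mu g(x,\mu)$ is a polynomial of degree at most $k$ in each variable, and the sum in \eqref{eq:stein} equals
\[
\frac{e^{-\mu}}\mu\int_0^\mu\partial_xG(x,z)\,dz .
\]
Markov's inequality gives $|\partial_xG|\le8k^2e^{\mu_+}$ on $\Theta'$. Chebyshev's bound in the second variable gives $|\partial_xG(x,z)|\le8k^2e^{\mu_+}\rho^{-k}$ for $z\in[0,\mu_+]$. This proves (i).

(ii) We place a sheared product of two Cantor sets on a Lipschitz curve. The construction is in the spirit of the non-pluripolar smooth curve of \cite{DF}. Let $\mathcal C=\{\sum_{i\ge1}e_i8^{-i}:e_i\in\{0,1\}\}$ and $\lambda=\min(L/4,\mu_+-\mu_-)$, and set
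\[
\Theta'=\big\{\big(\tfrac14+\alpha+\tfrac\beta2,\ \mu_-+\lambda\beta\big):\alpha,\beta\in\mathcal C\big\}\subseteq[\tfrac14,\tfrac12]\times[\mu_-,\mu_+].
\]
The base-$8$ digits of $2\alpha+\beta$ lie in $\{0,1,2,3\}$ and determine those of $\alpha$ and $\beta$. If two parameter pairs first differ at digit $i$, their first coordinates satisfy $2|x-x'|\ge\frac478^{-i}$, while $|\beta-\beta'|\le\frac878^{-i}\le4|x-x'|$. So $\Theta'$ is the graph of an $L$-Lipschitz function on a compact set. Extend it linearly across the gaps and by constants at the ends.

For each $j\ge1$ there are points $t_0,\dots,t_j\in\mathcal C$ with $\prod_{i'\ne i}|t_i-t_{i'}|\ge8^{-6j}$ for all $i$. Indeed, choose $m$ with $j+1\le2^m\le2j$, and consider the $2^m$ points whose digits vanish after position $m$. Given one of them, $2^{m-i}$ others first differ from it at digit $i$, each at distance at least $8^{-i-1}$. The product of its distances to the others is thus at least $8^{-3\cdot2^m}$. All distances are below one, so any $j+1$ of the points will do. Lagrange interpolation at these points has two consequences for $j\le k$. A function bounded by one on $\mathcal C$ has a $j$th divided difference at these points of size at most $C^k$. A polynomial of degree at most $k$ bounded by one on $\mathcal C$ has coefficients of size at most $C^k$. Both statements also hold for the set $\mathcal C'=\mu_-+\lambda\mathcal C$.

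For fixed $\beta\in\mathcal C$, $g(\frac14+\alpha+\frac\beta2,\mu_-+\lambda\beta)$ is a polynomial in $\alpha$ bounded by one on $\mathcal C$. Hence $|g|\le C^k$ on $[0,1]\times\mathcal C'$. Now fix $x\in[0,1]$, let $\ell=\min(k,\Mbar)$, and write
\[
e^\mu g(x,\mu)=\sum_{m=1}^{\ell}g_m(x)\frac{\mu^{m-1}}{(m-1)!}+g_{\ell+1}(x)R(\mu),\qquad R(\mu)=\sum_{j\ge\ell}\frac{\mu^j}{j!}.
\]
The last term is zero if $\Mbar\ge k$. An $\ell$th divided difference in $\mu$ at points of $\mathcal C'$ annihilates the first sum. Since $R^{(\ell)}(\mu)=e^\mu$, it equals $g_{\ell+1}(x)e^z/\ell!$ for some $z>0$. So $|g_{\ell+1}(x)|\le C^k\ell!$. As $R(\mu)\le e^\mu\mu^\ell/\ell!$, the last term is at most $C^k$ in absolute value on $[\mu_-,\mu_+]$.

The first sum is then a polynomial in $\mu$ bounded by $C^k$ on $\mathcal C'$, so its coefficients are at most $C^k$ in absolute value. We conclude that $|\pi_m(\mu)g_m(x)|\le C^k$ for all $m$, $x\in[0,1]$ and $\mu\in[\mu_-,\mu_+]$. Markov's inequality gives $|\pi_m(\mu)g_m'(x)|\le2k^2C^k$. The sum in \eqref{eq:stein} has at most $k$ nonzero terms, which proves (ii).
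\end{proof}

\section{Conclusion}
\label{sec:concl}
We showed that the influence graph of a Markov process with memory can be learned from logarithmically many steps of passive observation, with any number of hidden nodes and arbitrary hidden inputs. Confounding costs a constant factor when the sampling rates are constant. When the rates are also confounded, the cost is slightly superpolynomial in the inverse edge weight, and we determined its exponent to leading order. For general channels and dynamics, the existence of instruments decides whether one-step influence can be learned.

The results rely on two features of the model: the sampling law is known up to the hidden state, and neighbors respond to the signal $Y$ and not to the whole record. We have not shown that the dependence on $s$ and $d$ in Theorem~\ref{thm:upper} is optimal. The two bounds in Theorem~\ref{thm:general} differ by a square and by a constant factor in the edge strength. Separating direct from mediated effects at longer lags under nonlinear dynamics also remains open.

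\end{document}
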